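# Proximal Causal Learning with Too Few Proxies: The Asymptotic Minimax Bias in a Linear Gaussian Model with Random Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal causal learning removes unmeasured confounding when each of its two buckets of proxies is at least as rich as the confounder. We ask how much bias can be removed when both buckets are too small. We answer this in a linear Gaussian point exposure model with $d$ confounders, independent standard Gaussian loadings, and observed variables that are not collinear. Bias is measured in mean square over the loadings. All dimensions grow proportionally, and the buckets hold about $ad$ and $bd$ proxies, with $a,b<1$. We find the exact limit of the minimax squared bias over all functionals of the observed law. It is attained by weighting canonical correlations through the root of a cubic equation. For small $a$ and $b$, the best relative gain over ordinary adjustment for the outcome-inducing proxies is of order $ab$. As $a=b$ increases to one, the minimax squared bias vanishes only like $1/\log\{1/(1-a)\}$. When the sample size grows faster than $d$, three spectral moments recover the number of confounders, the optimal weights, and an interval for the causal effect with asymptotically correct coverage on average over the loadings.

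KEY WORDS: Causality, Proxies, Completeness, Confounding, Minimax bias, Random matrices.

## 1 Introduction

Proximal causal learning, introduced by Tchetgen Tchetgen, Ying, Cui, Shi and Miao,$^{1}$ sorts imperfect measurements of a confounder $U$ into treatment-inducing proxies $Z$ and outcome-inducing proxies $W$. The effect of a treatment $A$ on an outcome $Y$ is then identified if each bucket carries enough information about $U$.$^{2}$ In a linear model, each bucket needs as many proxies as $U$ has components. Those authors conclude that a rich set of baseline measurements may mitigate confounding.

Often the requirement will not be met. Their analysis of right heart catheterization uses two proxies per bucket, and the state of a critically ill patient may well have more than two dimensions. Does partial success bring a partial reward? If each bucket has 10%, or 90%, as many proxies as there are confounders, how much bias can the best analysis remove, and which analysis is it?

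To make this concrete, take their linear model, with a $d$-dimensional $U$ and with other covariates partialled out:

$$E(Y\mid A,Z,U)=\beta A+\beta_u'U,\qquad E(W\mid A,Z,U)=\eta_u'U. \tag{1}$$

Let $\tilde T$ be an invertible linear transformation of $T=(A,Z')'$ with identity covariance. For Gaussian data, put

$$u=\operatorname{Cov}(\tilde T,A),\qquad S=\operatorname{Cov}\{E(\tilde T\mid W)\},\qquad y=\operatorname{Cov}(\tilde T,Y\mid W).$$

The nonzero eigenvalues of $S$ are the squared canonical correlations between $(A,Z)$ and $W$. A weight function $\varphi$ on $[0,1]$ defines the estimand

$$\beta_\varphi=\frac{u'\varphi(S)\,y}{u'\varphi(S)(I-S)\,u}, \tag{2}$$

which does not depend on the choice of $\tilde T$. The weight $\varphi\equiv1$ gives least squares regression of $Y$ on $(A,W)$, which we call *ordinary adjustment*. The weight $\varphi(\lambda)=1\{\lambda=0\}$ gives proximal two-stage least squares (P2SLS).$^{1,3}$ Under the random loading model and proportional asymptotics of Section 2, we show that an explicit intermediate weight improves on both, and that no functional of the observed law improves on it.

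The closest earlier work is that of Cobzaru et al.$^{4}$ They derive the bias of linear proximal estimators when $U$ has too many components, and suggest placing a distribution on the loadings. Huang and McCartan$^{5}$ compare the biases of proximal, instrumental variable and regression estimators. These papers evaluate given estimators and do not bound what other methods can achieve. Deaner$^{6}$ allows many proxies and recovers $d$ from a rank condition, but needs at least $d$ proxies in each bucket.

Several ideas below come from elsewhere. Rotation invariant models of confounding and spectral corrections for it have been used in other regression problems.$^{7,8}$ Our upper bound is modelled on nonlinear shrinkage of covariance matrices.$^{9,10}$ Links between Bayes risk, free Fisher information and polynomial estimators appear in matrix denoising.$^{11,12}$ The main new step is the matching lower bound over all methods, which rests on a log-convexity property of the law of the canonical correlations.

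Section 2 gives the model and Section 3 the minimax bias. Section 4 describes how it depends on the number of proxies, and Section 5 treats estimation. Proofs are in the Appendix.

## 2 Notation and definitions

Let $T$ have dimension $p$ and $W$ dimension $k$, and put $q=k+1$. Write $e$ for the first coordinate vector. Each subject has latent causes

$$\xi=(U',E_1',E_2')'\sim N(0,I_D),\qquad D=d+d_1+d_2 .$$

The $d_1$ components of $E_1$ act only on $(A,Z)$, and the $d_2$ components of $E_2$ only on $(W,Y)$. Put $D_j=d+d_j$. The observed variables are

$$T=\frac{\Gamma_1G'\xi}{\|G\Gamma_1'e\|},\qquad W=\Gamma_2H'\xi,\qquad Y=\beta A+\delta'W+\sigma h'\xi. \tag{3}$$

The $D\times p$ loading matrix $G$ has zero rows for $E_2$, and the $D\times q$ loading matrix $(H,h)$ has zero rows for $E_1$. All other loadings are independent $N(0,1)$ variables, drawn once for the whole population. The denominator gives $A$ unit variance.

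The parameter $\theta=(\beta,\delta,\sigma,\Gamma_1,\Gamma_2)$ is unknown. We require only that $\sigma>0$ and that $\Gamma_1,\Gamma_2$ be invertible. Thus $Z$ may affect $A$, $W$ may affect $Y$, and proxies within a bucket may affect each other. For every draw of the loadings, (1) holds and $(A,Z)$ is independent of $(W,Y-\beta A)$ given $U$. The proxies are therefore valid and correctly classified.

Throughout, $d\to\infty$ with

$$\frac pd\to a,\quad \frac kd\to b,\quad \frac{D_j}{d}\to r_j,\qquad 0<a,b<1<r_1,r_2<\infty,\qquad a+b<r_1+r_2-1. \tag{4}$$

The ratio $1/r_j$ is the share of variance due to $U$ on side $j$. The last inequality keeps the observed variables fewer than the latent causes, so that they are not collinear.

Given the loadings, the observed law is determined by the covariance matrix of $(A,Z,W,Y)$. A *functional* $\psi$ is any measurable function of this matrix, and it may depend on $d,d_1,d_2$. Its worst-case mean squared bias is

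$$\mathcal R_d(\psi)=\sup_\theta\ \sigma^{-2}E(\psi-\beta)^2,$$

where the expectation is over the loadings.

**Remark 1.** The variance of $Y-\beta A$ given $W$ is of order $\sigma^2d$. A bias of order $\sigma$ is therefore of order $d^{-1/2}$ in standardized units. It dominates sampling error once the sample size is much larger than $d$.

## 3 Minimax bias with incomplete proxies

Put $g(s)=(r_1-s)(r_2-s)$. The function

$$\Lambda(s)=\frac{(s-a)(s-b)(s-1)}{s\,g(s)}$$

increases from $0$ to $\infty$ on $[1,\min(r_1,r_2))$, with positive derivative. Let $s(\lambda)$ be its inverse, so that $s=s(\lambda)$ solves

$$(s-a)(s-b)(s-1)=\lambda\,s\,g(s). \tag{5}$$

The limiting spectral distribution $\rho$ of $S$, derived in Lemma 1, has mass $(1-b/a)_+$ at zero. Its remaining mass lies on $(0,1)$, with density

$$\frac{\sqrt{\{4ab(1-\lambda)/s-B^2\}_+}}{2\pi a\lambda(1-\lambda)},\qquad B=a+b+1-s-\lambda(r_1+r_2-s). \tag{6}$$

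Write $\tilde\rho(d\lambda)=(1-\lambda)\rho(d\lambda)$.

**Result 1.** *Assume (3) and (4), and let $\varphi$ be continuous and positive on $[0,1]$. Then $(\beta_\varphi-\beta)/\sigma$ converges in law to $N\{0,R(\varphi)\}$ and $\mathcal R_d(\beta_\varphi)\to R(\varphi)$, where*

$$R(\varphi)=\frac{\int\varphi^2\,(s-b)\,d\tilde\rho}{(r_1-b)\left(\int\varphi\,d\tilde\rho\right)^2}.$$

*For ordinary adjustment, $R(1)=r_1r_2(r_2-b)/(r_1r_2-b)^2$.*

By the Cauchy–Schwarz inequality, the best weight is

$$\varphi^*(\lambda)=\frac1{s(\lambda)-b}.$$

Our main result is that nothing is gained by leaving the family (2).

**Result 2.** *Assume (3) and (4). Then, with the infimum taken over all functionals,*

$$\lim_{d\to\infty}\ \inf_\psi\mathcal R_d(\psi)=R^*=\left\{(r_1-b)\int\frac{1-\lambda}{s(\lambda)-b}\,\rho(d\lambda)\right\}^{-1}. \tag{7}$$

*The limit is attained by $\beta_{\varphi^*}$, and $0<R^*<R(1)$.*

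**Remark 2.** The lower bound also applies to the mean squared error of any estimator from any sample size. By Jensen's inequality, the expectation of the estimator given the population covariance is a functional with no larger risk.

**Remark 3.** P2SLS is a poor choice in this regime. Its risk is

$$\frac{(d-k)(p-2)}{(D_1-k)(p-k-2)}$$

when $p\ge k+3$, and is infinite for buckets of equal size. If $a>b$, its limiting risk exceeds $1/(r_1-b)$, which in turn exceeds $R(1)$.

## 4 The return on additional proxies

**Result 3.** *Let $a,b,r_1,r_2$ satisfy (4), with $r_1,r_2$ fixed.*

*(i) As $a+b\to0$,*

$$1-\frac{R^*}{R(1)}=ab\Big(1-\frac1{r_1}\Big)^2\Big(1-\frac1{r_2}\Big)^2\{1+O(a+b)\}.$$

*(ii) If $a=b$, then $1-R^*/R(1)\le 4a^2/(1+a)^2$.*

*(iii) If $r_1+r_2\ge3$ and $a=b\uparrow1$, then*

$$R^*\sim\frac{2\pi}{3\sqrt3\,(r_1-1)\,\log\{1/(1-a)\}}.$$

By (i), the gain over ordinary adjustment is initially proportional to the product of the two bucket sizes. By (ii), buckets one tenth the size of $U$ allow no method to improve on ordinary adjustment by more than 3.4% in mean squared bias.

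Part (iii) describes the approach to completeness. The minimax bias does tend to zero, but logarithmically. To halve a small $R^*$, one must roughly square the shortfall $1-a$.

## 5 Proximal spectral least squares

The weight $\varphi^*$ involves the unknown numbers of latent causes. Under (3) they leave enough trace in the canonical correlations to estimate it. Suppose we observe $n$ independent subjects from one population.

*Proximal spectral least squares algorithm:*

**Step 1.** Compute $\hat u,\hat S,\hat y$ from sample covariances, and put $m_j=\operatorname{tr}(\hat S^j)/p$ for $j=1,2,3$.

**Step 2.** Let $\kappa_0+\kappa_1t+\kappa_2t^2$ be the terms of degree at most two in

$$(1+t)\Big(\frac kp+t\Big)\Big\{\frac1{m_1}-\frac{m_2}{m_1^3}\,t+\frac{2m_2^2-m_1m_3}{m_1^5}\,t^2\Big\}.$$

Put

$$\hat a=\frac{\kappa_2}{1-\kappa_1},\qquad \hat b=\frac{\hat ak}{p},\qquad \hat d=\frac p{\hat a},\qquad \hat g(s)=s^2-(\hat a\kappa_0+\kappa_1)s+\hat a\kappa_0 .$$

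**Step 3.** For each eigenvalue $\lambda$ of $\hat S$, let $\hat s(\lambda)$ be the smallest root $s\ge1$ of (5) with these estimates inserted. Put $\hat\varphi=1/(\hat s-\hat b)$.

**Step 4.** Obtain $\hat\beta$ from the sample version of (2) with weight $\hat\varphi$, and put

$$\widehat{\mathrm{se}}^{\,2}=\frac{\hat a\ \widehat{\operatorname{Var}}(Y-\hat\beta A\mid W)}{\hat g(\hat b)\operatorname{tr}\{\hat\varphi(\hat S)(I-\hat S)\}}.$$

If a step is undefined, take $\hat\varphi\equiv1$ and $\widehat{\mathrm{se}}=1$.

**Result 4.** *Assume (3), (4) and $n/d\to\infty$. Over the joint draw of the loadings and the sample, $\hat d/d\to1$ and $\widehat{\mathrm{se}}^{\,2}/\sigma^2\to R^*$ in probability, and $(\hat\beta-\beta)/\sigma$ converges in law to $N(0,R^*)$. In particular, the coverage of $\hat\beta\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}$ tends to $1-\alpha$.*

The interval measures residual confounding, so its width does not shrink as $n$ grows.

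## 6 Discussion

In the model studied here, incomplete proxies always allow some improvement on ordinary adjustment, and (7) says exactly how much. The improvement requires smooth weighting of the canonical correlations. Solving the linear bridge equation by least squares, as P2SLS does, increases the bias.

The conclusions have definite limits. They are asymptotic in $d$, and they average over loadings, so they give no guarantee for one fixed population. The latent causes have equal expected strength, and P2SLS may do well when a few confounders dominate. The lower bound uses Gaussian data, and higher moments of other distributions may carry further information. Unequal strengths, nonlinear bridge functions and time-varying treatments remain open.

## Appendix

### Tools

We use the following facts. A *corner* is an upper left submatrix of a Haar orthogonal matrix.

**(F1)** Let $M_1,M_2$ be independent symmetric matrices of growing order and uniformly bounded norm, whose spectral distributions converge in probability to deterministic limits. Suppose the law of $M_1$ is invariant under orthogonal conjugation. Then normalized traces of words in $M_1,M_2$ converge in probability to their values for a free pair.$^{13}$ For positive semidefinite matrices with nonzero limits, the S-transform of the limit of $M_1^{1/2}M_2M_1^{1/2}$ is the product of the two S-transforms.$^{14}$ The S-transform of a law with moments $m_j$ is $(1+t)\chi(t)/t$, where $\chi$ inverts $\sum_{j\ge1}m_jw^j$.

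**(F2)** A $p\times l$ corner $L$ of order $N\ge p+l$ has density proportional to $\det(I-LL')^{(N-p-l-1)/2}$ on $\|L\|<1$.$^{15}$

**(F3)** The singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2\exp(-t^2/2)$.$^{16}$ If $N\ge p+4$ and $t\ge1$, its pseudoinverse has norm above $3t\sqrt N/(N-p+1)$ with probability at most $t^{-(N-p+1)}$.$^{17}$

**(F4)** Suppose a family of densities with common support is continuously differentiable in $\beta\in\mathbb R$ and has constant finite Fisher information $\mathcal I$. Then every estimator has maximal mean squared error at least $1/\mathcal I$. This is the van Trees inequality$^{18}$ with increasingly diffuse priors.

**(F5)** If $x\in\mathbb R^p$ has a rotation invariant law, then $e'x$ is $\|x\|$ times a coordinate of an independent uniform unit vector. If a symmetric $M$ has a law invariant under orthogonal conjugation, then $E(e'Me-\operatorname{tr}M/p)^2\le2E\|M\|^2/p$. Both statements are elementary.

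### Canonical form

Gram–Schmidt orthonormalization of $T$ and of $W$ gives $\tilde T=Q'\xi$ and $\tilde W=V'\xi$, with $u=e$. For every $\theta$, $Q$ is a uniform $p$-frame in the coordinates $(U,E_1)$, and $V$ is an independent uniform $k$-frame in the coordinates $(U,E_2)$. The frames are independent of $\operatorname{Cov}(T)$ and $\operatorname{Cov}(W)$.

Write $(I-VV')h=\sqrt\tau\,v$ with $\|v\|=1$. Then $(V,v)$ is a uniform $q$-frame, $\tau\sim\chi^2_{D_2-k}$ and $V'h\sim N(0,I_k)$, and these three are independent. Put

$$C_0=Q'V,\quad c=Q'v,\quad C=(C_0,c),\quad S_+=CC',\quad y_0=\sqrt\tau\,c.$$

Then

$$S=C_0C_0',\qquad S_+=S+cc',\qquad y=\beta(I-S)e+\sigma y_0. \tag{A1}$$

The law of $C$ is invariant under rotations on either side, and $C$ is independent of $\tau$.

Let $\Pi$ project on the coordinates $(U,E_2)$, and put $\Sigma=Q'\Pi Q$. Then $\Sigma=L_1L_1'$ for a $p\times d$ corner $L_1$ of order $D_1$. Given $Q$, the matrix $C$ has the law of $\Sigma^{1/2}L$, where $L$ is an independent $p\times q$ corner of order $D_2$. Finally, put $\kappa=(r_1-1)(r_2-1)$.

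**Lemma 1.** *The spectral distributions of $S$ and $S_+$ converge in probability to $\rho$. The inverse moment series $\chi$ of $\rho$ satisfies*

$$(1+t)\Big(\frac ba+t\Big)\frac{\chi(t)}t=\frac{(at+r_1)(at+r_2)}{a(1+at)}=\frac{r_1r_2}a+(1-\kappa)t+\kappa at^2+O(t^3). \tag{A2}$$

*For every continuous $f$, in probability,*

$$c'f(S)c\to\frac a{g(b)}\int f\,(s-b)\,d\tilde\rho. \tag{A3}$$

*Proof.* A projection of normalized trace $\alpha$ has S-transform $(1+t)/(\alpha+t)$. Applying (F1) to pairs of projections and renormalizing the trace shows that the limits of $\Sigma$ and $LL'$ have S-transforms $(at+r_1)/(at+1)$ and $(at+r_2)/(at+b)$. Applying it again gives a common limit $\rho$ for $S_+$ and $S$, which satisfies (A2). We now identify $\rho$.

Let $x(z)=a\int\lambda(z-\lambda)^{-1}\rho(d\lambda)$. Substituting $t=x/a$ and $\chi=1/z$ in (A2), and continuing analytically to $\mathbb C\setminus[0,1]$, gives $P_z\{x(z)\}=0$, where

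$$P_z(x)=(x+a)(x+b)(x+1)-zx(x+r_1)(x+r_2).$$

For $z>1$, the number $c'(z-S_+)^{-1}c$ is a diagonal entry of $C'(z-CC')^{-1}C$, so it tends to $x/b$ by (F5). The Sherman–Morrison formula then gives $c'(z-S)^{-1}c\to x/(x+b)$. Hence $c'f(S)c\to\int f\,d\nu$, where $\nu$ has Stieltjes transform $x/(x+b)$.

*The open interval.* Near any $\lambda\in(0,1)$, the roots of $P_z$ are bounded. They also stay away from $-b$, because $P_z(-b)=zb\,g(b)$. So $\rho$ and $\nu$ are absolutely continuous on $(0,1)$. The boundary value $x_\lambda=x(\lambda+i0)$ exists, since its possible limit points form a connected subset of the roots of

$$P_\lambda(x)=(x+s)\{(1-\lambda)x^2+Bx+ab/s\}.$$

The root $-s$ is simple because $\Lambda'>0$. Suppose $x_\lambda=-s$. Then just above $\lambda$ the Stieltjes transform of $\rho$ would be

$$\frac{x+a}{az}=-\frac{s\,g(s)}{a(s-b)(s-1)},\qquad s=s(z).$$

This function is real at $\lambda$ and has positive derivative there. Its imaginary part would be positive just above $\lambda$, which is impossible. So $x_\lambda$ is a root of the quadratic factor.

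Stieltjes inversion gives $\rho$ the density $|\operatorname{Im}x_\lambda|/(\pi a\lambda)$, which is (6). It gives $\nu$ the density $b|\operatorname{Im}x_\lambda|/(\pi|x_\lambda+b|^2)$. Where $x_\lambda$ is not real, evaluating $P_\lambda$ at $-b$ yields

$$(1-\lambda)|x_\lambda+b|^2(s-b)=\lambda b\,g(b).$$

Therefore, on $(0,1)$,

$$d\nu=\frac{a(1-\lambda)(s-b)}{g(b)}\,d\rho. \tag{A4}$$

*The endpoints.* An atom of $\rho$ at $1$ would make $(z-1)x$ tend to a positive limit as $z\downarrow1$. But $P_z(x)=0$ and $x\to\infty$ force the limit $a+b+1-r_1-r_2<0$. The measure $\nu$ has no atom at $1$ because $x/(x+b)<1$ for $z>1$.

As $z\uparrow0$, $x$ tends to $-a(1-\rho\{0\})$, which must be a root of $P_0$. Since $S$ has rank at most $k$, we have $\rho\{0\}\ge(1-b/a)_+$. The root is therefore $-\min(a,b)$, and $\rho\{0\}=(1-b/a)_+$. Finally,

$$\nu\{0\}=\lim_{z\uparrow0}\frac{zx}{x+b}=\lim_{z\uparrow0}\frac{(x+a)(x+1)}{(x+r_1)(x+r_2)}=\frac{(a-b)_+(1-b)}{g(b)}.$$

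As $s(0)=1$, (A4) holds on all of $[0,1]$. This proves (A3). ∎

### Proof of Result 1

By (A1),

$$\frac{\beta_\varphi-\beta}{\sigma}=\frac{\sqrt\tau\,e'\varphi(S)c}{e'\varphi(S)(I-S)e},$$

and the law of this ratio does not depend on $\theta$. We have $\tau/p\to(r_2-b)/a$. By (F5) and (A3), the numerator converges in law, with all moments, to a centered normal variable of variance

$$\frac1{r_1-b}\int\varphi^2(s-b)\,d\tilde\rho. \tag{A5}$$

The denominator converges in $L^2$ to $\int\varphi\,d\tilde\rho$. These two statements hold for every continuous $\varphi$.

For positive $\varphi$, the denominator is at least $(\min\varphi)(1-\|V'Qe\|^2)$. The last factor is stochastically at least a $\mathrm{Beta}\{(D_2-k)/2,k/2\}$ variable, whose negative moments of each fixed order stay bounded as $d\to\infty$. The squared ratio is thus uniformly integrable, which proves both limits.

For $\varphi\equiv1$, (A2) shows that $\rho$ has mean $b/(r_1r_2)$. Letting $z\to\infty$ in $zx/(x+b)$ shows that $\nu$ has mass $a/(r_1r_2)$. So (A5) equals $(r_2-b)/(r_1r_2)$, and the denominator tends to $1-b/(r_1r_2)$. ∎

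### Proof of Result 2

Result 1 gives $R(\varphi^*)=R^*$. The inequality $R^*<R(1)$ is strict because $s$ is not $\tilde\rho$-almost surely constant. For the lower bound, we show that the score for $\beta$ is close in $L^2$ to the numerator of an estimand of the form (2).

Fix $\sigma=1$ and $\Gamma_1,\Gamma_2$ equal to identity matrices. If $p=q$, give the analyst one more treatment-inducing proxy, which a functional is free to ignore. Passing to subsequences, we may then assume that $p<q$ throughout or that $p>q$ throughout. Take $d$ large enough that $p,q<d$ and $p+q<D$.

**Lemma 2.** *The matrix $C$ has density $\det(I-CC')^mF(C)$ on $\|C\|<1$, where $m=(D-p-q-1)/2$ and $F$ is positive and smooth at matrices of full rank. Put $\Psi=-\nabla\log F$. If $p<q$, then*

$$(I-S_+)\Psi=d_2\,\Omega C,\qquad \Omega=E(\Sigma^{-1}-I\mid C).$$

*In that case, if $S_+$ has eigenvalues $\lambda_i$, then $\Omega$ is almost surely diagonal in the same basis. Its eigenvalues are $\omega_i=(1-\lambda_i)\gamma_i$, where $\gamma_i\ge0$ is nonincreasing in $\lambda_i$.*

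*Proof.* The two frames play symmetric roles in $C$, so we may assume $p<q$. Let $K_1$ be the $p\times d_1$ transpose of the $E_1$ rows of $Q$, so that $\Sigma=I-K_1K_1'$.

Introduce a reference law under which $Q$ is a uniform frame in all of $\mathbb R^D$ and $(V,v)$ is unchanged. Under both laws, $C$ given $K_1$ is distributed as $\Sigma^{1/2}L$. The matrix $K_1$ is a corner of order $D_1$ under the true law and of order $D$ under the reference law. By (F2), the likelihood ratio for $(K_1,C)$ is proportional to $(\det\Sigma)^{-d_2/2}$.

Under the reference law, $(C,K_1)$ is a $p\times(q+d_1)$ corner of order $D$. Thus $C$ has density proportional to $\det(I-CC')^m$, and $K_1=(I-S_+)^{1/2}K$ for an independent $p\times d_1$ corner $K$ of order $D-q$. Hence $F(C)$ is proportional to $\Phi(CC')$, where

$$\Phi(M)=E\det\{I-K'(I-M)K\}^{-d_2/2}.$$

For $0\prec M\prec I$, the matrix in braces is at least $\lambda_{\min}(M)I$. So $\Phi$ is finite and smooth there.

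Put $\Theta=-\nabla\log\Phi(S_+)$, so that $\Psi=2\Theta C$. Differentiating under the expectation and applying Bayes' rule gives

$$2(I-S_+)^{1/2}\Theta(I-S_+)^{1/2}=d_2\,E\{K_1(I-K_1'K_1)^{-1}K_1'\mid C\}=d_2\,\Omega .$$

Since $\Phi$ is invariant under orthogonal conjugation, $\Theta$ commutes with $S_+$. This proves the stated identity, with $\gamma_i$ the eigenvalues of $2\Theta/d_2$. They are nonnegative because $\Omega\succeq0$.

The integrand defining $\Phi$ is log-convex in $M$, because $\log\det$ is concave. By Hölder's inequality, $\Phi$ is log-convex. So $\log\Phi$ is a symmetric convex function of the eigenvalues. Comparing its gradient at $\lambda$ with its gradient after exchanging $\lambda_i$ and $\lambda_j$ gives $(\lambda_i-\lambda_j)(\gamma_i-\gamma_j)\le0$. ∎

**Lemma 3.** *For each $\varepsilon>0$ there is a polynomial $P$ such that*

$$\limsup_{d\to\infty}\ d^{-1}E\big\|d^{-1}(I-S_+)\Psi-P(S_+)C\big\|_F^2\le\varepsilon .$$

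*Proof.* The matrices $\Psi$ and $C$ have the same singular vectors, so the statement is unchanged by transposition. We may thus assume $p<q$. Since $d_2/d$ converges, it suffices to make $d^{-1}E\sum_i\lambda_i\{\omega_i-P(\lambda_i)\}^2$ small.

*Moments.* Let $G_U$ be the $U$ rows of $G$. Then $\|\Sigma^{-1}\|\le\|G\|^2\|G_U^{+}\|^2$. By Jensen's inequality, (F3) and $a<1$,

$$d^{-1}E\sum_i\omega_i^4\le E\|\Sigma^{-1}\|^4=O(1). \tag{A6}$$

*Weak convergence.* Put $\mu_d=d^{-1}\sum\lambda_i\delta_{\lambda_i}$ and $\mu_d^*=d^{-1}\sum\omega_i\lambda_i\delta_{\lambda_i}$. By Lemma 1, $\mu_d$ converges in probability to $\mu=a\lambda\rho(d\lambda)$, which has no atoms and mass below one. For $j\ge1$,

$$\int\lambda^{j-1}d\mu_d^*=d^{-1}E\big[\operatorname{tr}\{(\Sigma^{-1}-I)S_+^j\}\mid C\big].$$

In the representation $C=\Sigma^{1/2}L$, we have $\operatorname{tr}(\Sigma^{-1}S_+^j)=\operatorname{tr}\{(LL'\Sigma)^{j-1}LL'\}$. The normalized traces are bounded and converge to constants by (F1), and so do their conditional expectations. Thus $\mu_d^*$ converges weakly in probability to a deterministic measure $\mu^*$. By Cauchy–Schwarz and (A6), $E\mu_d^*(I)=O[\{E\mu_d(I)\}^{1/2}]$ uniformly over intervals $I$. Hence $\mu^*$ has no atoms.

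*Strong convergence.* Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_J$ of equal $\mu$-mass. The ratio

$$\bar\gamma_{d,j}=\mu_d^*(I_j)\Big/\int_{I_j}(1-\lambda)\,d\mu_d$$

is a weighted average of the $\gamma_i$ with $\lambda_i\in I_j$. It converges in probability to a constant $\bar\gamma_j$. Set $\bar\gamma_{d,J+1}=0$. By the monotonicity in Lemma 2, if $\lambda_i\in I_j$ and $j>1$, then both $\gamma_i$ and $\bar\gamma_{d,j}$ lie in $[\bar\gamma_{d,j+1},\bar\gamma_{d,j-1}]$.

Fix $\eta\in(0,1)$ and put $j_0=\lceil\eta J\rceil$. Let $f=(1-\lambda)\bar\gamma_j$ on $I_j$ for $j>j_0$, and $f=0$ elsewhere. We bound $d^{-1}\sum\lambda_i\{\omega_i-f(\lambda_i)\}^2$ in two parts.

For $j>j_0$, the lengths of the brackets above sum to at most $2\bar\gamma_{d,j_0}$. These intervals therefore contribute at most $4\bar\gamma_{j_0}^2/J+o_p(1)$. By (A6), the bound carries over to the limit superior of the expectation. Monotonicity also gives

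$$\bar\gamma_{j_0}\le\mu^*([0,1])\Big/\int_{I_1\cup\dots\cup I_{j_0}}(1-\lambda)\,d\mu,$$

which is bounded in $J$ for fixed $\eta$.

The first $j_0$ intervals contribute $O\{(\eta+1/J)^{1/2}\}$ in expectation, by Cauchy–Schwarz and (A6). Choosing $\eta$ small and then $J$ large makes both parts small.

Finally, approximate $f$ in $L^2(\mu)$ by a polynomial $P$. As $f$ is bounded with finitely many jumps and $\mu$ has no atoms, $E\int(f-P)^2d\mu_d\to\int(f-P)^2d\mu$. ∎

We now complete the lower bound in three steps.

**Step 1: reduction to a Fisher information.** The observed covariance matrix is equivalent to the list

$$\operatorname{Cov}(T),\quad \operatorname{Cov}(W),\quad C_0,\quad w=\operatorname{Cov}(\tilde W,Y),\quad y,\quad \tau_Y=\operatorname{Var}(Y\mid W).$$

Write $H=VR$, where $R$ is the Cholesky factor of $\operatorname{Cov}(W)$. Then $w=\beta C_0'e+R\delta+V'h$.

Give $\delta$ the prior $N(0,MI)$. Conditionally on the first three items of the list, $w$ is $N(\beta C_0'e,\,I+MRR')$ and is independent of $(y,\tau_Y)$. Its Fisher information about $\beta$ tends to zero as $M\to\infty$, by dominated convergence.

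Let $\mathcal I_d$ be the Fisher information in $(C_0,y,\tau_Y)$. Steps 2 and 3 verify the conditions of (F4) for large $d$, so

$$\inf_\psi\mathcal R_d(\psi)\ge1/\mathcal I_d .$$

**Step 2: the score.** The change of variables

$$y_0=y-\beta(I-S)e,\qquad \tau=\tau_Y-2\beta e'y+\beta^2e'(I-S)e$$

has unit Jacobian. For fixed data, the positive quantity $\tau_*=\tau-y_0'(I-S)^{-1}y_0$ does not depend on $\beta$. Also, $\det(I-S_+)=\det(I-S)\,\tau_*/\tau$. By Lemma 2 and $\tau\sim\chi^2_{D_2-k}$, the density of $(C_0,y,\tau_Y)$ is proportional to

$$\det(I-S)^m\,\tau_*^m\,\tau^{-d_1/2}\exp(-\tau/2)\,F(C_0,\,y_0/\sqrt\tau).$$

Its support does not depend on $\beta$.

For almost all data, $C$ has full rank at every $\beta$. If $p<q$, this holds because $C_0$ has rank $p$. If $p>q$, it holds because $y$ lies outside the span of $C_0$ and $(I-S)e$. The density is therefore smooth in $\beta$.

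We have $\partial_\beta\tau=-2e'y_0$ and $\partial_\beta c=-\tau^{-1/2}(I-S_+)e$. With $e_q$ the last coordinate vector, the score is

$$\ell=(1+d_1/\tau)\,e'y_0+\tau^{-1/2}e'(I-S_+)\Psi e_q .$$

Its law does not depend on $\beta$, and $\mathcal I_d=E\ell^2$.

**Step 3: linearization.** Take $P$ from Lemma 3. By rotation invariance, all $pq$ entries of the error matrix in that lemma have the same second moment. Since $\tau$ is independent of $C$,

$$\ell=(1+d_1/\tau)\,e'y_0+(d/\tau)\,e'P(S_+)y_0+\Delta,\qquad \limsup E\Delta^2\le\varepsilon'=\frac{\varepsilon}{ab(r_2-b)}.$$

Expanding $S_+=S+cc'$ writes the first two terms as a finite sum $\sum_j\alpha_j\,e'S^jy_0$. Each $\alpha_j$ is a polynomial in $d/\tau$, $d_1/\tau$ and the numbers $c'S^ic$. By (A3), it converges in $L^4$ to a constant $\bar\alpha_j$. As $\alpha_j$ is invariant under left rotations of $C$,

$$E\{(\alpha_j-\bar\alpha_j)^2(e'S^jy_0)^2\}\le E\{(\alpha_j-\bar\alpha_j)^2\tau/p\}\to0 .$$

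Put $\varphi(\lambda)=\sum_j\bar\alpha_j\lambda^j$ and $X=e'\varphi(S)y_0$. Then $\limsup E(\ell-X)^2\le\varepsilon'$.

The statistic $e'\varphi(S)y$ has mean $\beta\,E\{e'\varphi(S)(I-S)e\}$. Both this statistic and the score have second moments that are locally bounded in $\beta$, so we may differentiate the mean under the integral at $\beta=0$. This gives

$$E(\ell X)=E\{e'\varphi(S)(I-S)e\}\to\int\varphi\,d\tilde\rho .$$

Now use $E\ell^2=E(\ell-X)^2+2E(\ell X)-EX^2$ and (A5), and complete the square:

$$\limsup\mathcal I_d\le\varepsilon'+\int\Big\{2\varphi-\varphi^2\,\frac{s-b}{r_1-b}\Big\}d\tilde\rho\le\varepsilon'+\int\frac{r_1-b}{s-b}\,d\tilde\rho=\varepsilon'+\frac1{R^*}.$$

Letting $\varepsilon\to0$ proves Result 2. ∎

### Proof of Result 3

Let $X=s(\lambda)-b$, with $\lambda$ drawn from $\tilde\rho$ normalized to a probability. Then

$$\frac{R(1)}{R^*}=E(X)E(X^{-1})=1+E\,\frac{(X-EX)^2}{X\,EX}. \tag{A7}$$

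Wherever the density (6) is positive, $|B|\le2\sqrt{ab}$.

*(i)* The bound on $B$ gives $s-1\le2(a+b)$ on the support of $\rho$. On the convex hull of that support, therefore, $\lambda=O(a+b)$, $X=1+O(a+b)$ and $s'(\lambda)=\kappa\{1+O(a+b)\}$. The last term of (A7) is thus $\kappa^2\operatorname{Var}_\rho(\lambda)\{1+O(a+b)\}$. The first two coefficients of (A2) give

$$\operatorname{Var}_\rho(\lambda)=\frac{ab}{(r_1r_2)^2}\Big\{1-\frac{b(1-\kappa)}{r_1r_2}\Big\},$$

and (i) follows.

*(ii)* When $a=b$, $\rho$ has no atom. The function $\Lambda(s)(r_1+r_2-s)$ is increasing, so $B$ decreases in $s$ at rate at least one. Hence $X$ lies in an interval $[x_0,x_1]$ with $x_0\ge1-a$ and $x_1-x_0\le4a$. The Kantorovich inequality $E(X)E(X^{-1})\le(x_0+x_1)^2/(4x_0x_1)$ gives

$$1-\frac{R^*}{R(1)}\le\Big(\frac{x_1-x_0}{x_1+x_0}\Big)^2\le\frac{4a^2}{(1+a)^2}.$$

*(iii)* Put $\epsilon=1-a$ and $\zeta=s-1$, and fix a small $\zeta_0>0$. The region $\zeta>\zeta_0$ contributes at most $1/\zeta_0$ to the integral in (7). For $\zeta,\epsilon\le\zeta_0$ we have, uniformly,

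$$\lambda=O\{\zeta(\zeta+\epsilon)^2\},\qquad \frac{\Lambda'}{\Lambda}=\frac2{\zeta+\epsilon}+\frac1\zeta+O(1),$$

$$|\operatorname{Im}x_\lambda|^2=\frac{a^2}{1+\zeta}-\Big(a-\frac\zeta2\Big)^2+O(\lambda)=\zeta\Big(\epsilon+\frac{3\zeta}4\Big)\{1+O(\zeta+\epsilon)\}.$$

Change variables from $\lambda$ to $\zeta$. The relative errors of order $\zeta+\epsilon$ contribute $O\{\int_0^{\zeta_0}(1+\epsilon/\zeta)^{1/2}d\zeta\}=O(1)$. With $\zeta=\epsilon t$, the integral in (7) becomes

$$\frac1\pi\int_0^{\zeta_0/\epsilon}\frac{\sqrt{t(1+3t/4)}}{1+t}\Big(\frac2{1+t}+\frac1t\Big)dt+O(1)=\frac{3\sqrt3}{2\pi}\log\frac1\epsilon+O(1).$$

This proves (iii). ∎

### Proof of Result 4

By (F3), the sample covariance of $\xi$ is $I+o_p(1)$ in operator norm. The algorithm does not depend on how $T$ is whitened. We may therefore use $\hat\Gamma^{-1/2}Q'\xi$, where $\hat\Gamma$ is the sample covariance of $Q'\xi$. Let $\hat c$ be the sample partial covariance of this vector with $v'\xi$, given $W$. Then

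$$\hat u=\hat\Gamma^{1/2}e,\qquad \hat y=\beta(I-\hat S)\hat u+\sigma\sqrt\tau\,\hat c,$$

and $\|\hat\Gamma-I\|$, $\|\hat S-S\|$ and $\|\hat c-c\|$ are all $o_p(1)$.

The $m_j$ thus converge to the moments of $\rho$. The braces in Step 2 contain the expansion of $\chi(t)/t$ to second order. By (A2) and $\kappa>0$, we obtain $\hat a\to a$, $\hat b\to b$ and $\hat d/d\to1$. The coefficients of $\hat g$ converge to those of $g$, since $r_1+r_2=r_1r_2+1-\kappa$. Because $\Lambda'>0$ and $g>0$ on a neighborhood of $[1,s(1)]$, the algorithm is well defined with probability tending to one, and $\hat\varphi\to\varphi^*$ uniformly on $[0,1]$ in probability.

Now

$$\frac{\hat\beta-\beta}\sigma=\frac{\sqrt\tau\,e'\hat\Gamma^{1/2}\hat\varphi(\hat S)\hat c}{\hat u'\hat\varphi(\hat S)(I-\hat S)\hat u}.$$

The vector $\hat\Gamma^{1/2}\hat\varphi(\hat S)\hat c-\varphi^*(S)c$ has norm $o_p(1)$. Its law is rotation invariant, as one sees by replacing $Q$ with $QO$ for orthogonal $O$. By (F5), its first coordinate is $o_p(d^{-1/2})$. The numerator and denominator therefore differ by $o_p(1)$ from those in the proof of Result 1, which gives the normal limit.

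Finally, in probability,

$$\frac{\widehat{\operatorname{Var}}(Y-\hat\beta A\mid W)}{\sigma^2d}\to r_2-b,\qquad \frac{\operatorname{tr}\{\hat\varphi(\hat S)(I-\hat S)\}}{d}\to a\int\varphi^*d\tilde\rho .$$

Hence $\widehat{\mathrm{se}}^{\,2}/\sigma^2\to R^*$. ∎

### Calculation for Remark 3

Let $p>k$, let $P_0$ project on $\ker S$, and put $f=QP_0e$. The bias of P2SLS is $\sigma h'f/\|f\|^2$. By rotation invariance, $\|f\|^2\sim\mathrm{Beta}\{(p-k)/2,k/2\}$. Given $V$, the direction of $f$ is independent of its length and uniform in the part of the $(U,E_1)$ coordinates orthogonal to $V$. That space has dimension $D_1-k$, of which $d-k$ dimensions belong to $U$. The risk is therefore $(d-k)(D_1-k)^{-1}E\|f\|^{-2}$, which is the stated formula and is infinite when $p=k+1$.

For $b<a<1$, the limit is $(1-b)/\{(r_1-b)(1-b/a)\}>1/(r_1-b)$. Also $R(1)<1/(r_1-b)$, because $(r_1r_2-br_1)(r_1r_2-br_2)<(r_1r_2-b)^2$. ∎
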